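# Quasi-Polynomial Approximation Methods for Pricing under Nested Random Utility Models of Any Depth with Bounded Price Ratios and Integer Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pricing with price bounds when the products are the leaves of a tree of nests and the random utility of a product is the sum of independent shocks on its path to the root. The tree may have any depth, and the assortment may be fixed or chosen along with the prices. Suppose that there are $n$ products and that the shocks and the deterministic utilities at the price bounds are integers of magnitude at most $B$. Let $\kappa$ be the ratio of the largest upper price bound to the smallest lower price bound. With no further assumption on the shock distributions, we obtain a $(1+\rho)$-approximate solution in time $2^{\mathrm{polylog}(nB\kappa/\rho)/\rho^2}$ times a polynomial in the input length. This is a quasi-polynomial approximation scheme whenever $B$ and $\kappa$ are polynomially bounded. For continuous shocks with controlled densities and tails, as in the nested probit model, we obtain a similar guarantee with an extra additive error. The restriction on $\kappa$ cannot be dropped. If $\kappa$ may be exponentially large, then the problem is NP-hard to approximate within a factor of $n^{1-\epsilon}$, even with polynomially bounded $B$.

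## 1 Introduction

Products are usually organized in a hierarchy of categories, brands and variants, and a customer who likes one product tends to like its neighbors in the hierarchy. A natural model gives each node of the hierarchy its own random taste and adds up the tastes that apply to each product. The nested logit model has this form, with distributions for which the choice probabilities have closed-form expressions. Pricing algorithms for nested models rely on these expressions. It is therefore unclear whether such pricing problems are tractable because of the hierarchy or because of the distributions.

In this paper, we show that the hierarchy is enough for approximation in quasi-polynomial time, provided that utilities lie on a grid of polynomial size and the price bounds have a polynomial ratio. We consider both problem variants of Rayfield et al. (2015). In the first, all products must be offered and each price must stay within its bounds. In the second, the firm may also withdraw products. We replace their two-level nested logit model with an arbitrary tree carrying independent shocks. This class includes utilities that follow a random walk along a product line, for which the depth of the tree grows linearly with the number of products.

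**Main Results and Contributions.** Our main result is Theorem 8. Suppose that the shocks and the deterministic utilities at the price bounds are integers of magnitude at most $B$, and that the price bounds are positive with overall ratio $\kappa$. For either variant and any $\rho\in(0,1]$, we find a $(1+\rho)$-approximate solution in time $2^{O(L^{18}/\rho^2)}$ times a polynomial in the input length, where $L=\log(nB\kappa/\rho)$. The guarantee is multiplicative, however small the purchase probabilities are. The running time does not depend on the depth of the tree.

The result has two consequences. First, unit-demand pricing without price bounds has a quasi-polynomial approximation scheme when valuations are sums of independent, polynomially bounded integer shocks on a tree (Corollary 9). Second, continuous shocks can be handled at the cost of an additive error, provided that the product-level shocks have bounded densities and all shocks have controlled tails (Corollary 10). To our knowledge, no approximation scheme for general shock distributions has been published even for two-level trees.

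We also show that the price bounds are what make the problem approximable. If $\kappa$ may be exponentially large, then both variants are NP-hard to approximate within $n^{1-\epsilon}$, even with polynomially bounded $B$ and equal price sensitivities (Theorem 11).

The obstacle on deep trees is the accumulation of rounding errors. Without closed forms, a subtree has to be summarized by a distribution, and rounding this distribution at each of $n$ levels is too inaccurate. We follow the utility of a candidate product up the tree, where it receives shocks and may be eliminated by competing products. The effect of the shocks does not depend on our decisions, so we keep it exactly and round only the effect of the eliminations. A correlation inequality lets us charge each rounding error to the eliminations that caused it, and each elimination is charged only logarithmically many times on each path of a decomposition of the tree.

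Our results concern computational complexity. The algorithm is not intended for practical use, and we do not settle whether polynomial time is achievable.

**Related Literature.** Li and Huh (2011) and Gallego and Wang (2014) study unconstrained pricing under the nested logit model, and Li et al. (2015) consider multiple levels. Rayfield et al. (2015) introduce price bounds and give an approximation scheme whose work grows with the range of the deterministic utilities, the role played here by $B$. Davis et al. (2017) and Pham and Mai (2026) allow other price constraints. All of this work uses the logit formulas, and the method of Rayfield et al. (2015) is much faster than ours on their model. The representation of nested logit utilities as sums of independent shocks is due to Cardell (1997) and Galichon (2020).

For general distributions, most results require independent valuations. Chawla et al. (2007) give a constant-factor approximation and Cai and Daskalakis (2011) give approximation schemes. The closest work is by Bowers et al. (2025), who obtain polynomial-time approximation schemes for pricing and assortment optimization with independent utilities. Their schemes are faster than ours and need no analogue of $B$ or $\kappa$, but they do not cover nest-level shocks. Chawla et al. (2015) obtain a constant-factor guarantee when one shock is shared by all products. Under arbitrary correlation, pricing is APX-hard even with valuations in $\{0,1,2\}$ (Guruswami et al. 2005), and assortment optimization is hard to approximate within $n^{1-\epsilon}$ (Aouad et al. 2018). Some structure on the correlation is therefore necessary.

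We borrow several tools. They are heavy paths (Sleator and Tarjan 1983), recursive guessing at the boundaries of a balanced decomposition (Arora 1998), geometric rounding of monotone functions (Halman et al. 2014) and stochastically monotone matrices (Daley 1968). Guessing the quantiles of competing utilities appears in Bowers et al. (2025). Lemma 3 is a form of the inequality of Harris (1960), and the encoding in Section 7 uses the convexity idea of Behrend (1946).

**Organization.** Section 2 formulates the problem and Section 3 writes its objective as a recursion. Section 4 gives a search procedure based on this recursion. Section 5 constructs the grids that the search uses and proves an additive guarantee. Section 6 derives the main result and its consequences. Section 7 proves hardness and Section 8 concludes.

## 2 Problem Formulation

There are $n\ge2$ products, which are the leaves of a rooted tree. The other nodes are nests. Every node $v$ has a random shock $\xi_v$, and the shocks are independent. We assume that every nest has at least two children, since otherwise we can merge it with its child and add their shocks. The tree thus has fewer than $2n$ nodes, and every path from the root has at most $n$ nodes.

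The price of product $j$ must satisfy $p_j\in[l_j,u_j]$, where $0\le l_j\le u_j$. We call $\alpha_j-\beta_jp_j$ the *net utility* of the product, where $\beta_j>0$. Its utility is

$$
V_j=\alpha_j-\beta_jp_j+\sum_{v\in\mathrm{path}(j)}\xi_v, \tag{1}
$$

where the path includes $j$ and the root. The customer buys an offered product with the largest utility if this utility is nonnegative, breaking ties in favor of higher prices. A random no-purchase utility can be absorbed into the shock at the root.

Each product is either mandatory or optional. A *plan* $s$ chooses which optional products to offer and sets the prices of all offered products. We write $\Pi(s)$ for its expected revenue and $Z^*=\sup_s\Pi(s)$. The two variants in the introduction correspond to all products being mandatory and all being optional. Let $u_{\max}=\max_ju_j$, $l_{\min}=\min_jl_j$ and $\kappa=u_{\max}/l_{\min}$.

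An instance is *$B$-integral* if all shocks and all numbers $\alpha_j-\beta_jl_j$ and $\alpha_j-\beta_ju_j$ are integers in $[-B,B]$. Its data are rational, and the shock distributions are listed explicitly. The unit of utility is arbitrary, so $B$ measures the range of the utilities relative to their resolution.

In a $B$-integral instance, it suffices to use integer net utilities. Indeed, rounding each net utility down raises each price within its bounds and replaces $V_j$ with $\lfloor V_j\rfloor$. The product that was purchased before still has the largest utility, and this utility is still nonnegative. By the tie-breaking rule, the revenue does not decrease in any realization.

Hence each product has a finite menu of *options*. An option consists of a price and an integer net utility in $[-B,B]$, with at most one option for each net utility. An optional product also has the option of not being offered.

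## 3 Recursive Representation

In this section, we express the expected revenue through products of matrices. We use only the fact that the shocks and the net utilities in the menus are integers in $[-B,B]$.

We first remove ties. Number the options under which products are offered as $1,\dots,J$, in nondecreasing order of price. Multiply all shocks and net utilities by $J+1$, and add the number of each option to its net utility. Different products now never tie, a purchase occurs exactly when the largest utility is positive, and the customer makes a choice consistent with the original rule.

For a node $v$, let $X_v$ be the largest utility of an offered product below $v$, omitting the shocks strictly above $v$. If no such product is offered, then $X_v=-\infty$.

We next reorganize the tree. Starting from a nest, repeatedly move to a child containing the most products, until a product is reached. Create one *step* for each child that leaves this path, in order from the top, and one final step for the product reached. The first step at each nest carries the shock of that nest, and all other steps carry a zero shock. We call the resulting sequence a *spine*. If its steps $1,\dots,m$ have shocks $\xi_1,\dots,\xi_m$ and children $c_1,\dots,c_m$, then the value of $X$ at its top is $H_0$, where

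$$
H_m=-\infty,\qquad H_{i-1}=\xi_i+\max\{X_{c_i},H_i\}. \tag{2}
$$

We repeat the construction for every $c_i$ that is a nest. A *branch* is a product or a spine. Each $c_i$ contains at most half of the products of its spine. Thus, with $\ell=\lceil\log_2n\rceil$, at most $\ell$ spines are nested within one another, and each has $m\le n\le 2^\ell$ steps.

Let $\Omega$ be a finite totally ordered set, and let $\mathcal F$ be the set of nondecreasing functions from $\Omega$ to $[0,1]$, viewed as column vectors. Products, powers and inequalities of functions are pointwise. We write $\mathbf 1$ for the constant function one and $[g]$ for the diagonal matrix with diagonal $g$. A stochastic matrix is *monotone* if it maps $\mathcal F$ into $\mathcal F$. A *chain* is a product of monotone stochastic matrices and matrices $[g]$ with $g\in\mathcal F$. Chains have nonnegative entries and map $\mathcal F$ into $\mathcal F$.

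A *spine problem* consists of a system of branches as above and the following data:

- monotone stochastic matrices $D_i$ and $U_i$ for each step $i$;
- for each option $o$, a function $F_o\in\mathcal F$, a probability row vector $\mu_o$, and numbers $p_o,d_o\ge0$;
- a root function $\varphi_0\in\mathcal F$.

A plan picks one option for each product. Given a plan, we define a function $F_c\in\mathcal F$ and a value $R_c(\varphi)$ for each branch $c$. For a product with option $o$, let $F_c=F_o$ and $R_c(\varphi)=p_o\,\mu_o\varphi+d_o$.

For a spine, let $g_i=F_{c_i}$. For a segment $I=\{a,\dots,b\}$ of its steps, define the chains

$$
A_I^\downarrow=D_a[g_a]\cdots D_b[g_b],\qquad A_I^\uparrow=[g_b]U_b\cdots[g_a]U_a .
$$

If $|I|>1$, then split $I$ as evenly as possible into an initial part $I_1$ and a final part $I_2$. Define

$$
R_{\{i\}}(\Psi,G)=R_{c_i}(G\cdot U_i\Psi),\qquad
R_I(\Psi,G)=R_{I_1}(\Psi,A_{I_2}^\downarrow G)+R_{I_2}(A^\uparrow_{I_1}\Psi,G). \tag{3}
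$$

Finally, let $F_c=A^\downarrow_{\{1,\dots,m\}}\mathbf 1$ and $R_c(\varphi)=R_{\{1,\dots,m\}}(\varphi,\mathbf 1)$. All of these values are nondecreasing in their function arguments. The objective of the spine problem is to maximize $R_{\mathrm{root}}(\varphi_0)$.

**Proposition 1** (Recursive Representation)**.** *A pricing problem whose shocks and menus are as above is a spine problem with $|\Omega|=O(n^2B^2)$, with $p_o$ equal to the price of option $o$, and with $d_o=0$.*

*Proof.* For a spine $c$, let $G_i(y)=\mathbb P\{H_i<y\}$ and $g_i(y)=\mathbb P\{X_{c_i}<y\}$. Let $\varphi_c(y)$ be the probability that $y$ plus the shocks above $c$ is positive and exceeds the utility of every offered product outside $c$. Define $\Psi_i(y)$ in the same way for a value $y$ in the place of $H_i$, so that $\Psi_0=\varphi_c$. Independence and (2) give

$$
G_{i-1}=D_i[g_i]G_i,\qquad \Psi_i=[g_i]U_i\Psi_{i-1},\qquad \varphi_{c_i}=G_i\cdot U_i\Psi_{i-1},
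$$

where $(D_if)(y)=\mathbb Ef(y-\xi_i)$ and $(U_if)(y)=\mathbb Ef(y+\xi_i)$.

For some $W=O(n^2B^2)$, all of these functions are constant on $y\le-W$ and on $y\ge W$, under every plan. We therefore take $\Omega=\{-W,\dots,W\}$ and truncate $y\pm\xi_i$ to $\Omega$. The matrices $D_i$ and $U_i$ are then monotone and stochastic.

Let $\varphi_0$ be the indicator of $y>0$. For an option $o$ of product $j$, let $\mu_o$ be the distribution of $X_j$ and let $F_o(y)=\mathbb P\{X_j<y\}$. For the option of not offering the product, take $F_o=\mathbf 1$, $p_o=0$ and any $\mu_o$. Recursion (3) passes the function $\varphi_j$ to product $j$. Since there are no ties, $\mu_o\varphi_j$ is the purchase probability of an offered product $j$. $\square$

## 4 Approximation Framework

Recursion (3) suggests guessing the two functions that the halves of a segment send to each other, and then optimizing the halves separately. In this section, we describe how such guesses are verified.

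For a nonnegative row vector $\nu$ on $\Omega$, let $|\nu|$ be its total mass and let $\bar\nu(y)=\sum_{y'\ge y}\nu(y')$ be its tail. Every $f\in\mathcal F$ is a combination of the indicators $\mathbf 1_{\ge y}$ with nonnegative weights that add up to at most one. Therefore, for constants $a,b\ge0$,

$$
\bar\nu'\ge a\,\bar\nu-b\quad\Longrightarrow\quad\nu'f\ge a\,\nu f-b\quad\text{for all }f\in\mathcal F. \tag{4}
$$

A *test* is a pair $(\nu,\mathcal C)$, where $\nu\ge0$, $|\nu|\le1$ and $\mathcal C$ is a set of pairs $(\psi,w)$ with $\psi\in\mathcal F$ and $w\ge0$. A chain $A$ *passes* the test if $\nu A\psi\ge w$ for all $(\psi,w)\in\mathcal C$. Tests have two useful properties.

First, they certify inequalities between functions. For $f,\psi\in\mathcal F$, let $\mathcal T(f,\psi)$ contain one test for each value that $f$ takes. If $y$ is the least point at which $f$ takes this value, then the test has a unit mass at $y$ and $\mathcal C=\{(\psi,f(y))\}$. Since $A\psi$ is nondecreasing, $A$ passes all tests in $\mathcal T(f,\psi)$ if and only if $A\psi\ge f$.

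Second, they can be split. Let $\mathcal C(\nu')=\{(\mathbf 1_{\ge y},\bar\nu'(y)):y\in\Omega\}$. If $A'$ passes $(\nu,\mathcal C(\nu'))$ and $A''$ passes $(\nu',\mathcal C)$, then $A'A''$ passes $(\nu,\mathcal C)$. This follows from (4) because $A''\psi\in\mathcal F$. Splitting gives each factor a single test, so the number of tests does not multiply.

The *free version* of a chain is the stochastic matrix obtained by deleting its diagonal factors $[g]$. The free versions of $A_I^\downarrow$ and $A_I^\uparrow$ do not depend on the plan.

Our search uses a finite set $\mathcal S\subseteq\mathcal F$ that contains the zero function. It also uses a finite set $\mathcal R(\nu,P)$ of nonnegative vectors of mass at most one for each vector $\nu$ and stochastic matrix $P$. We construct these sets in Section 5. Each of the following two procedures returns a plan for its products together with a score, or fails. Every test is labeled down or up, according to whether it applies to $A_I^\downarrow$ or $A_I^\uparrow$.

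**Procedure** $\mathrm{Branch}(c,f,\varphi)$. If $c$ is a product, then return an option maximizing the score $p_o\mu_o\varphi+d_o$ among those with $F_o\ge f$. If $c$ is a spine, then return $\mathrm{Segment}(\{1,\dots,m\},\varphi,\mathbf 1,\mathcal T(f,\mathbf 1))$, with the tests labeled down.

**Procedure** $\mathrm{Segment}(I,\Psi,G,\mathcal T)$.

STEP 1. If $I=\{i\}$, then consider every $g\in\mathcal S$ for which all tests in $\mathcal T$ are passed when $g$ is used in place of $g_i$. Return the best result of $\mathrm{Branch}(c_i,g,G\cdot U_i\Psi)$. If $|I|>1$, then carry out Steps 2 to 4 for every possible choice, and return the result with the highest score.

STEP 2. Choose $\Psi',G'\in\mathcal S$. Give the up tests $\mathcal T(\Psi',\Psi)$ to $I_1$ and the down tests $\mathcal T(G',G)$ to $I_2$.

STEP 3. For each test $(\nu,\mathcal C)\in\mathcal T$, write its chain as $A'A''$, using $A_I^\downarrow=A_{I_1}^\downarrow A_{I_2}^\downarrow$ or $A_I^\uparrow=A_{I_2}^\uparrow A_{I_1}^\uparrow$. Choose $\nu'\in\mathcal R(\nu,P')$, where $P'$ is the free version of $A'$. Keeping the label, give $(\nu,\mathcal C(\nu'))$ to the half that corresponds to $A'$ and $(\nu',\mathcal C)$ to the other half.

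STEP 4. Call $\mathrm{Segment}(I_1,\Psi,G',\cdot)$ and $\mathrm{Segment}(I_2,\Psi',G,\cdot)$ with the tests given to them. If both succeed, then join their plans and add their scores.

A procedure fails if none of its choices succeeds. The next theorem shows that the scores never overstate the objective, whatever sets $\mathcal S$ and $\mathcal R$ we use.

**Theorem 2** (Validity of Scores)**.** *If $\mathrm{Branch}(c,f,\varphi)$ returns a plan with score $z$, then this plan satisfies $F_c\ge f$ and $R_c(\varphi)\ge z$. If $\mathrm{Segment}(I,\Psi,G,\mathcal T)$ returns a plan with score $z$, then the chains of this plan pass all tests in $\mathcal T$ and $R_I(\Psi,G)\ge z$.*

*Proof.* We use induction on the calls. The claim is immediate for a product. For a spine, it follows from the claim for Segment and the first property of tests.

In Step 1, the returned plan has $g_i\ge g$. Replacing $g$ with $g_i$ increases the entries of the chains, so the tests are still passed. The bound on the score follows from (3).

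In Step 4, both halves pass their tests. By the second property, the chains of $I$ pass the tests in $\mathcal T$. By the first property, $A_{I_1}^\uparrow\Psi\ge\Psi'$ and $A_{I_2}^\downarrow G\ge G'$. Thus (3) gives $R_I(\Psi,G)\ge R_{I_1}(\Psi,G')+R_{I_2}(\Psi',G)\ge z$. $\square$

## 5 Grid Construction

We now construct small sets $\mathcal S$ and $\mathcal R$ with which the search attains a nearly optimal score. Fix rational numbers $0<\eta\le1/(8\ell^2)$ and $0<\delta<1$, to be specified in Section 5.3. For $k=0,\dots,\ell$, let

$$
e_k=4k\eta,\qquad\delta_k=2(3^k-1)\,\delta .
$$

### 5.1 Properties of Chains

We can view $\nu A$ as the mass that survives when particles move according to the stochastic factors of $A$ and survive each factor $[g]$ with probability $g(y)$. Let $r(\nu,A)=|\nu A|/|\nu|$ be the surviving fraction, with $r(0,A)=1$. We use the convention $0^0=1$. The next lemma shows that the surviving fraction is at least as large in every upper tail as it is overall.

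**Lemma 3** (Survivors)**.** *Let $A$ be a chain with free version $P$. Then $\nu A\psi\ge r(\nu,A)\,\nu P\psi$ for all $\nu\ge0$ and $\psi\in\mathcal F$.*

*Proof.* We append the factors of $A$ one at a time. The claim is clear for the empty product. Suppose that it holds for $A$, and let $\sigma=\nu A$. We may assume that $\sigma\neq0$.

Appending a monotone stochastic matrix $M$ does not change $r$, and the claim follows by applying the hypothesis to $M\psi\in\mathcal F$.

Appending $[g]$ multiplies $r$ by $\sigma g/|\sigma|$ and does not change $P$. Since $g$ and $\psi$ are nondecreasing,

$$
\sum_{y,y'}\sigma(y)\sigma(y')\,(g(y)-g(y'))\,(\psi(y)-\psi(y'))\ge0 .
$$

This inequality gives $\sigma[g]\psi\ge(\sigma g/|\sigma|)\,\sigma\psi$, and the hypothesis completes the step. $\square$

### 5.2 Properties of Grid Points

Let $K$ be the least integer with $(1+\eta)^{-K}\le\delta$, and define

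$$
\mathcal V=\{(1+\eta)^{-k},\ 1-(1+\eta)^{-k}:k=0,\dots,K\}.
$$

For $x\in[0,1]$, let $\lfloor x\rfloor_{\mathcal V}$ and $\lceil x\rceil_{\mathcal V}$ be the results of rounding $x$ down and up to $\mathcal V$. Each differs from $x$ by at most $\eta\min\{x,1-x\}+\delta$. We have $\min\{x,1-x\}\le2x(1-x)$, and concavity gives

$$
x^{2\eta}\le1-2\eta(1-x). \tag{5}
$$

Therefore $\lfloor x\rfloor_{\mathcal V}\ge x^{1+2\eta}-\delta$.

Let $\mathcal S$ be the set of nondecreasing functions from $\Omega$ to $\mathcal V$. Writing $\pi=\nu P$, let $\mathcal R(\nu,P)$ consist of the vectors $\nu'$ whose tails have the form

$$
\bar\nu'(y)=\max_{y'\ge y}\Big(a\cdot\max\{f_1(y'),\ \bar\pi(y')-f_2(y')\}-\delta_k\Big)^+. \tag{6}
$$

Here $f_1$ and $f_2$ are nonincreasing functions from $\Omega$ to $\mathcal V$, the number $a\in[0,1]$ is a multiple of $\delta$, and $k\in\{0,\dots,\ell\}$. The right side of (6) is nonincreasing and lies in $[0,1]$, so it is the tail of a nonnegative vector of mass at most one. We have

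$$
|\mathcal S|\le(|\Omega|+1)^{|\mathcal V|},\qquad|\mathcal R(\nu,P)|\le|\mathcal S|^2(1+1/\delta)(\ell+1). \tag{7}
$$

The function $\bar\pi$ enters (6) without rounding. As a result, the relative error in the next lemma vanishes as the surviving fraction approaches one.

**Lemma 4** (Rounding)**.** *Let $A$ be a chain with free version $P$, let $\nu\ge0$ have mass at most one, and write $\sigma=\nu A$ and $r=r(\nu,A)$. For each $k\le\ell$, there exists $\nu'\in\mathcal R(\nu,P)$ such that*

$$
r^{e_k+2\eta}\,\bar\sigma-\delta_k-2\delta\ \le\ \bar\nu'\ \le\ (r^{e_k}\bar\sigma-\delta_k)^+ .
$$

*Proof.* Since $\sigma\le\pi=\nu P$ entrywise, both $\bar\sigma$ and $\bar\pi-\bar\sigma$ are nonincreasing with values in $[0,1]$. Take $f_1=\lfloor\bar\sigma\rfloor_{\mathcal V}$ and $f_2=\lceil\bar\pi-\bar\sigma\rceil_{\mathcal V}$, and let $h=\max\{f_1,\bar\pi-f_2\}$. Then

$$
0\le\bar\sigma-h\le\eta\min\{\bar\sigma,\bar\pi-\bar\sigma\}+\delta .
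$$

Lemma 3 gives $\bar\pi-\bar\sigma\le(1-r)\bar\pi$. The minimum of two positive numbers is at most their harmonic mean, so $\min\{\bar\sigma,\bar\pi-\bar\sigma\}\le2(1-r)\bar\sigma$. By (5), we obtain $h\ge r^{2\eta}\bar\sigma-\delta$.

Let $a$ be $r^{e_k}$ rounded down to a multiple of $\delta$. Then $r^{e_k+2\eta}\bar\sigma-2\delta\le ah\le r^{e_k}\bar\sigma$. The lower bound in the lemma follows by taking $y'=y$ in (6). The upper bound follows because $(r^{e_k}\bar\sigma-\delta_k)^+$ is nonincreasing. $\square$

We say that $A$ passes $(\nu,\mathcal C)$ *with margin $k$* if

$$
w\le\big(r(\nu,A)^{e_k}\,\nu A\psi-\delta_k\big)^+\qquad\text{for all }(\psi,w)\in\mathcal C .
$$

Margin zero is the same as passing, and margin $k$ implies every smaller margin. The next lemma is the key step. It shows that splitting a test uses only one unit of margin, so a margin of $\ell$ suffices for a spine with $2^\ell$ steps.

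**Lemma 5** (Splitting)**.** *Suppose that $A'$ and $A''$ are chains and that $A'A''$ passes $(\nu,\mathcal C)$ with margin $k$, where $1\le k\le\ell$. Let $P'$ be the free version of $A'$. Then there exists $\nu'\in\mathcal R(\nu,P')$ such that $A'$ passes $(\nu,\mathcal C(\nu'))$ and $A''$ passes $(\nu',\mathcal C)$, both with margin $k-1$.*

*Proof.* Write $e=e_{k-1}$, $e'=e+2\eta$ and $\delta'=\delta_{k-1}+2\delta$. Since $ee'\le(4\ell\eta)^2\le2\eta$, we have $e'(1+e)\le e_k$. We also have $e\le1$ and $\delta_k=2\delta'+\delta_{k-1}$.

Let $\sigma=\nu A'$, $r_1=r(\nu,A')$ and $r_2=r(\sigma,A'')$, so that $r(\nu,A'A'')=r_1r_2$. Choose $\nu'$ by applying Lemma 4 to $A'$ with index $k-1$. The upper bound in that lemma says that $A'$ passes its test with margin $k-1$. It also gives $|\nu'|\le|\sigma|$. The lower bound and (4) give

$$
\nu'f\ge r_1^{e'}\sigma f-\delta'\qquad\text{for all }f\in\mathcal F. \tag{8}
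$$

Consider $(\psi,w)\in\mathcal C$. There is nothing to prove if $w=0$, so let $w>0$ and put $V=\sigma A''\psi$. By assumption, $0<w\le(r_1r_2)^{e_k}V-\delta_k$. Hence $\theta=\delta'/(r_1^{e'}V)$ is less than one.

Apply (8) to $A''\psi$ and to $A''\mathbf 1$. Since $|\sigma A''|\ge V$ and $|\nu'|\le|\sigma|$, we get

$$
\nu'A''\psi\ge(1-\theta)\,r_1^{e'}V,\qquad r(\nu',A'')\ge(1-\theta)\,r_1^{e'}r_2 .
$$

Using $(1-\theta)^{1+e}\ge1-2\theta$, it follows that

$$
r(\nu',A'')^{e}\,\nu'A''\psi\ \ge\ (1-2\theta)\,r_1^{e'(1+e)}r_2^{e}\,V\ \ge\ (r_1r_2)^{e_k}V-2\delta'\ \ge\ w+\delta_{k-1}.
$$

Thus $A''$ passes its test with margin $k-1$. $\square$

It remains to create tests with a full margin. For $h\in\mathcal F$, define $\langle h\rangle\in\mathcal S$ by

$$
\langle h\rangle=\big\lfloor(h^{1+e_\ell}-\delta_\ell)^+\big\rfloor_{\mathcal V}.
$$

If $\nu$ is a unit mass at $y$, then $r(\nu,A)\ge(A\psi)(y)$. Therefore,

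$$
A\text{ passes every test in }\mathcal T(\langle A\psi\rangle,\psi)\text{ with margin }\ell. \tag{9}
$$

Let $\lambda=(1+e_\ell)(1+2\eta)$, so that $\lambda\le\exp(6\ell\eta)$. The map $x\mapsto x^{1+2\eta}$ has Lipschitz constant at most two on $[0,1]$, and $2\delta_\ell+\delta\le4\cdot3^\ell\delta\le12n^2\delta$. Hence

$$
h^\lambda-12n^2\delta\le\langle h\rangle\le h. \tag{10}
$$

### 5.3 Approximation Method

Given rational $\rho,\tau\in(0,1]$, set

$$
T=(\ell+1)(\ell+2),\qquad\theta_0=\frac{\tau}{2n},\qquad\delta=\frac{\theta_0}{(15n^2)^T},\qquad\eta=\frac{\rho}{24\,\ell\,T\,\lceil\ln(1/\theta_0)\rceil}.
$$

These values satisfy $\eta\le1/(8\ell^2)$ and $\lambda\le2$. Our method is to call $\mathrm{Branch}(\mathrm{root},0,\varphi_0)$.

**Theorem 6** (Additive Guarantee)**.** *Consider a spine problem with rational data and optimal value $R^*$. Let $p_{\max}=\max_op_o$ and $L=\log_2(n|\Omega|/\tau)$. The method returns a plan with value at least $R^*/(1+\rho)-\tau p_{\max}$. Its running time is $2^{O(L^{18}/\rho^2)}$ times a polynomial in the input length.*

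*Proof.* Fix an optimal plan. By Theorem 2, it suffices to exhibit choices under which the search succeeds with a score at least as large as the stated bound.

*The choices.* We define $\hat F_c\in\mathcal S$ for each branch from the bottom up, writing $\hat A$ for a chain in which each $g_i$ is replaced with $\hat F_{c_i}$. For a product, let $\hat F_c=\langle F_c\rangle$. For a spine, let $\hat F_c=\langle\hat A^\downarrow_{\{1,\dots,m\}}\mathbf 1\rangle$.

In Step 1, choose $g=\hat F_{c_i}$. In Step 2, choose $\Psi'=\langle\hat A^\uparrow_{I_1}\Psi\rangle$ and $G'=\langle\hat A^\downarrow_{I_2}G\rangle$. In Step 3, choose $\nu'$ as in Lemma 5, applied to the chains $\hat A$.

By (9), each newly created test is passed by its chain $\hat A$ with margin $\ell$. The same holds trivially for the initial tests, which have $w=0$. By Lemma 5 and induction, a segment with at most $2^k$ steps passes all of its tests with margin $k$. The choice in Step 1 is therefore admissible. At a product $j$, the option of the optimal plan is admissible because $F_j\ge\hat F_j$.

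Thus the score is at least $\sum_j(p_j\,\mu_j\hat\varphi_j+d_j)$. Here $p_j,\mu_j,d_j$ belong to the optimal option of product $j$, and $\hat\varphi_j$ is the function passed to this product under our choices.

*The error.* Each function $\hat f$ constructed above has an exact counterpart $f$ in the evaluation of the optimal plan through (3). Let $\Delta_t=(15n^2)^t\delta$. We say that $\hat f$ has *rank $t$* if $\hat f\ge f^{\lambda^t}-\Delta_t$. Rank $t$ implies rank $t+1$.

Suppose that $\hat f\ge f^\gamma-\Delta$ and $\hat g\ge g^\gamma-\Delta'$, where all functions are in $\mathcal F$ and $\gamma\ge1$. Then $\hat f\hat g\ge(fg)^\gamma-\Delta-\Delta'$. For a stochastic matrix $M$, Jensen's inequality gives $M\hat f\ge(Mf)^\gamma-\Delta$.

A chain of a spine has at most $n$ diagonal factors. If these factors and $\hat f$ have rank $t$, then $\hat A\hat f\ge(Af)^{\lambda^t}-(n+1)\Delta_t$. Using (10) and $\lambda\le2$, we obtain

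$$
\langle\hat A\hat f\rangle\ge(Af)^{\lambda^{t+1}}-2(n+1)\Delta_t-12n^2\delta\ge(Af)^{\lambda^{t+1}}-\Delta_{t+1}.
$$

Thus $\langle\hat A\hat f\rangle$ has rank $t+1$. Similarly, $G\cdot U_i\Psi$ has rank $t+1$ when $G$ and $\Psi$ have rank $t$.

At most $\ell$ spines are nested, so every $\hat F_c$ has rank $\ell+1$. Each spine accounts for at most $\ell+2$ nested calls, so the recursion has depth at most $(\ell+1)^2$. Starting from rank $\ell+1$, each level of the recursion increases the rank of $\Psi$, $G$ and $\varphi$ by at most one. Consequently, every $\hat\varphi_j$ has rank $T$.

Let $\gamma=\lambda^T$ and $q_j=\mu_j\varphi_j$, and note that $\Delta_T=\theta_0$. By Jensen's inequality, and by considering $q_j\ge\theta_0$ and $q_j<\theta_0$ separately,

$$
\mu_j\hat\varphi_j\ge q_j^\gamma-\theta_0\ge\theta_0^{\gamma-1}q_j-2\theta_0 .
$$

Our choice of $\eta$ gives $\gamma-1\le12\,\ell\,T\eta\le\rho/(2\ln(1/\theta_0))$. Hence $\theta_0^{\gamma-1}\ge e^{-\rho/2}\ge1/(1+\rho)$. Adding over the products and using $d_j\ge0$ yields a score of at least $R^*/(1+\rho)-\tau p_{\max}$.

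*The running time.* We have $\log(1/\delta)=O(L^3)$ and $1/\eta=O(L^4/\rho)$, so $|\mathcal V|=O(L^7/\rho)$. A spine starts with at most $|\mathcal V|$ tests. At each split, a half receives one test for each existing test and at most $|\mathcal V|$ new ones. Thus every call has at most $(\ell+1)|\mathcal V|$ tests.

By (7), a call considers $2^{O(\ell|\mathcal V|^2L)}=2^{O(L^{16}/\rho^2)}$ choices. The recursion depth is $O(L^2)$, which gives the stated bound. The search uses only rational numbers whose length is polynomial in the input length and $L/\rho$, since irrational powers appear only in the analysis. $\square$

By Proposition 1, this theorem applies to every $B$-integral instance, even if some lower price bounds are zero. In particular, it allows a no-purchase option or a competitor inside a nest, modeled as a mandatory product with price zero.

## 6 Guarantees for Pricing Problems

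The additive error in Theorem 6 is too large when purchases are very rare. In this section, we remove it for $B$-integral instances with positive price bounds. We then turn to continuous shocks.

### 6.1 Multiplicative Guarantee

Consider the spine problem in Proposition 1, and let $q$ be the largest probability that a single product has positive utility, over all products and all options under which they are offered. A plan that uses the maximizing option sells with probability at least $q$, so

$$
Z^*\ge l_{\min}\,q. \tag{12}
$$

If $q=0$, then every plan is optimal, so assume that $q>0$. The next lemma changes the upward matrices so that purchase probabilities are measured on a scale $Q$ of our choice.

**Lemma 7** (Rescaling)**.** *For any rational $Q>0$, we can construct in polynomial time a spine problem on $\Omega\cup\{\infty\}$ with the same plans and with $p_{\max}\le Qu_{\max}$, such that the value of every plan $s$ differs from $\Pi(s)$ by at most $n^2q^2u_{\max}/Q$.*

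*Proof.* At any position in the system of branches, let $\psi(y)$ be the probability that $y$ plus the shocks still to be added is positive. This function does not depend on the plan. We take $W$ in Proposition 1 large enough that it is constant on $y\le-W$ and on $y\ge W$. Let $h=\min\{\psi/Q,1\}$ and $h(\infty)=1$.

*The construction.* We set $F_o(\infty)=1$ and let each $D_i$ keep the state $\infty$ fixed. All functions $g_i$ and $G_i$ then equal one at $\infty$ and are unchanged on $\Omega$. The new root function is the function $h$ at the root. For an option $o$ under which product $j$ is offered at price $p$, the new coefficients are $p_o=pQ$ and $d_o=p\,\mu_o(\psi_j-Q)^+$, where $\psi_j$ is the function $\psi$ just above the product. The option of not offering a product keeps $p_o=d_o=0$.

Consider a step $i$. Write $\psi,h$ for the functions before its shock is added and $\psi',h'$ for those after, so that $\psi=U_i\psi'$. Represent the shock as a step function of a uniform variable $\omega\in(0,1)$, and let $y(\omega)$ be $y+\xi_i(\omega)$ truncated to $\Omega$. The new matrix $\tilde U_i$ keeps $\infty$ fixed. It moves $y\in\Omega$ to $\infty$ if $\omega\le\zeta(y)$ and to $y(\omega)$ otherwise.

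If $\psi(y)\ge Q$, then we set $\zeta(y)=1$. Otherwise, $\zeta(y)$ is the least solution $\zeta\ge0$ of

$$
\int_0^{\zeta}\big(1-h'(y(\omega))\big)\,d\omega=\mathbb E\big(\psi'(y(\omega))/Q-1\big)^+. \tag{13}
$$

The right side equals $h(y)-\mathbb Eh'(y(\omega))$, which is less than the value of the left side at $\zeta=1$. Thus a solution exists, and $\tilde U_ih'=h$. The equation is piecewise linear in $\zeta$, so we can solve it exactly.

The right side of (13) is nondecreasing in $y$ and the integrand is nonincreasing in $y$. Therefore $\zeta(y)$ is nondecreasing. For each $\omega$, the next state is then nondecreasing in $y$, so $\tilde U_i$ is monotone.

*The comparison.* Fix a plan and an offered product $j$ with option $o$. Let $Y_0\sim\mu_o$ and $Y_1,\dots,Y_k$ be its successive values on the way to the root. At stage $t<k$, the product is compared with a group of competitors, which it beats with probability $f_t(Y_t)$, and then it receives a shock. Each $f_t$ is one of the functions $g_i$ or $G_i$, and the groups are disjoint.

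Let $\psi_t$ and $h_t$ be the functions at stage $t$. Since $\psi_t(Y_t)$ is a martingale, telescoping shows that the purchase probability of $j$ is

$$
q_j=\mathbb E\psi_0(Y_0)-\mathbb E\sum_{t<k}\psi_t(Y_t)\,(1-f_t(Y_t))\prod_{t'<t}f_{t'}(Y_{t'}). \tag{14}
$$

Let $\tilde Y_t$ be the corresponding process under the new matrices, coupled so that $\tilde Y_t=Y_t$ until it moves to $\infty$. The process $h_t(\tilde Y_t)$ is also a martingale. Hence, if $\tilde q_j$ is the quantity $\mu_o\varphi_j$ in the new problem, then $Q\tilde q_j$ is given by (14) with $Qh_t$ and $\tilde Y_t$ in place of $\psi_t$ and $Y_t$.

Let $E$ be the event that $h_t(\tilde Y_t)=1$ for some $t$. The maximal inequality for nonnegative martingales gives $\mathbb P\{E\}\le\mathbb Eh_0(Y_0)\le q/Q$. Outside $E$, the sums in the two versions of (14) coincide.

For $y\in\Omega$, the number $\psi_t(y)(1-f_t(y))$ is the probability that $y$ plus the remaining shocks is positive and that some competitor in group $t$ has a value of at least $y$. That competitor then has positive utility. Thus this number is at most $q$ times the size of the group. Since $Qh_t\le\psi_t$ on $\Omega$ and $f_t(\infty)=1$, both sums always lie in $[0,nq]$. It follows that

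$$
\big|\,q_j-Q\tilde q_j-\mathbb E(\psi_0(Y_0)-Q)^+\big|\le nq^2/Q .
$$

Multiplying by the price and adding over the products completes the proof. $\square$

We can now prove our main result.

**Theorem 8** (Approximation Scheme)**.** *Consider a $B$-integral instance with $l_{\min}>0$, on a tree of any depth and with any choice of mandatory products. For any rational $\rho\in(0,1]$, we can compute a plan $s$ with $(1+\rho)\,\Pi(s)\ge Z^*$. The running time is $2^{O(L^{18}/\rho^2)}$ times a polynomial in the input length, where $L=\log_2(nB\kappa/\rho)$.*

*Proof.* Let $\epsilon=\rho/8$, $Q=n^2\kappa q/\epsilon$ and $\tau=\epsilon^2/(n^2\kappa^2)$. Apply Theorem 6, with parameters $\epsilon$ and $\tau$, to the problem in Lemma 7. The error $n^2q^2u_{\max}/Q$ in the lemma and the error $\tau Qu_{\max}$ in the theorem both equal $\epsilon\,l_{\min}q$. By (12), each is at most $\epsilon Z^*$. Therefore the returned plan satisfies

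$$
\Pi(s)\ge\frac{(1-\epsilon)Z^*}{1+\epsilon}-2\epsilon Z^*\ge(1-4\epsilon)Z^*\ge\frac{Z^*}{1+\rho}.
$$

The running time follows from $|\Omega|=O(n^2B^2)$. $\square$

For the standard unit-demand pricing problem, suitable price bounds hold automatically.

**Corollary 9** (Unit-Demand Pricing)**.** *Suppose that $\alpha_j=0$ and $\beta_j=1$ for all $j$, that the shocks are integers in $[-B,B]$, and that any nonnegative prices may be charged. Then the conclusion of Theorem 8 holds with $L=\log_2(nB/\rho)$.*

*Proof.* As in Section 2, we may round prices up to integers. Withdrawing the products priced at zero or above $nB$ does not reduce the revenue. We may therefore make all products optional with bounds $[1,nB]$. This instance is $nB$-integral and has $\kappa=nB$. A withdrawn product can be given the price $nB+1$. $\square$

### 6.2 Continuous Shocks

The next result covers the nested probit model of any depth, as long as its parameters and the reciprocals of the product-level variances are polynomially bounded. Here $l_{\min}$ may be zero.

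**Corollary 10** (Continuous Shocks)**.** *Let $C\ge1$ and $\rho,\tau\in(0,1]$ be rational. Suppose that the shock of each product has a density bounded by $C$, that $\mathbb P\{|\xi_v|>C\}\le\tau/n$ for every node, and that all feasible net utilities lie in $[-C,C]$. Suppose also that the distribution functions of the shocks can be evaluated in time polynomial in the input length and the inverse accuracy. Then we can compute a plan with*

$$
\Pi(s)\ge Z^*/(1+\rho)-O(\tau)\,u_{\max}
$$

*in time $2^{O(L^{18}/\rho^2)}$ times a polynomial in the input length, where $L=\log_2(nC/\tau)$.*

*Proof.* Let $\Delta=\tau/(n^3C)$. By evaluating the distribution functions at the multiples of $\Delta$, construct independent integer shocks $\xi'_v$ of magnitude $O(C/\Delta)$ with rational probabilities. They can be coupled with the original shocks so that $|\Delta\xi_v'-\xi_v|\le\Delta$, except with probability $2\tau/n$ for each $v$.

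For each integer value taken by $\lfloor(\alpha_j-\beta_jp)/\Delta\rfloor$ on $[l_j,u_j]$, give product $j$ an option with this net utility and the largest price that attains it. Every plan corresponds to a menu plan with the same rounded net utilities and weakly higher prices. Every menu plan is feasible and corresponds to itself.

Except with probability $O(\tau)$, each utility under a plan is within $(n+1)\Delta$ of $\Delta$ times its utility in the discretized model. By conditioning on all shocks but that of one product, we see that the probability that two true utilities, or one true utility and zero, are within $2(n+1)\Delta$ of each other is $O(n^3C\Delta)=O(\tau)$.

Outside these events, the customer makes the same choice in both models. Thus the discretized optimum is at least $Z^*-O(\tau)u_{\max}$, and each menu plan loses at most $O(\tau)u_{\max}$ in the original model. Proposition 1 and Theorem 6 complete the proof. $\square$

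## 7 Hardness under Large Price Ratios

In this section, we show that the dependence on $\kappa$ in Theorem 8 cannot be removed unless NP has quasi-polynomial algorithms. With exponentially large prices, exponentially rare realizations of the shocks matter, and these realizations can encode a graph. We use the result of Zuckerman (2007) that, for every $\epsilon>0$, approximating the maximum independent set of an $n$-vertex graph within a factor of $n^{1-\epsilon}$ is NP-hard.

**Theorem 11** (Hardness)**.** *For every $\epsilon>0$, it is NP-hard to approximate $Z^*$ within a factor of $n^{1-\epsilon}$ on $B$-integral instances with $B=O(n^6)$, $\beta_j=1$ for all $j$, and $\log\kappa$ polynomial in $n$. This holds both when all products are mandatory and when all are optional.*

*Proof.* Consider a graph on the vertices $1,\dots,n$. We use a tree whose nests form a path, so that the random part of the utility of product $k$ is $S_k=\xi_1+\dots+\xi_k$.

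For $1\le i<k$, let $t_{ik}=1$ if $i$ and $k$ are adjacent and $t_{ik}=-1$ otherwise. Let $t_{0k}=t_{kk}=0$. Define

$$
b_k=k+(n^2+1)k^2,\qquad H=nb_n+1,\qquad a_k=k(3H+b_k),\qquad\theta=\frac1{4n(n+1)^n}.
$$

For each $k\ge i$, the shock $\xi_i$ takes the positive value

$$
s_{ik}=(3+t_{ik}-t_{i-1,k})H+b_k
$$

with probability $\theta^{s_{ik}}$. With the remaining probability, it is zero. Product $k$ has $l_k=\theta^{-a_k}$, $u_k=l_k+2H\le2l_k$ and $\alpha_k=l_k-a_k$. Its net utility thus ranges over $[-a_k-2H,-a_k]$. The instance has polynomial length and $B=O(n^6)$.

We claim that $S_k=a_k$ if and only if $\xi_i=s_{ik}$ for all $i\le k$. These values do add up to $a_k$. Conversely, suppose that $S_k=a_k$, and let $k_1,\dots,k_r$ be the second indices of the $r\le k$ nonzero shocks among $\xi_1,\dots,\xi_k$. Reducing modulo $H$ gives $\sum_jb_{k_j}=kb_k$. Reducing this equation modulo $n^2+1$ gives $\sum_jk_j=k^2$, and hence $\sum_jk_j^2=k^3$. The Cauchy–Schwarz inequality yields $k^4\le rk^3$. So $r=k$ and equality holds, which forces every $k_j$ to equal $k$. This proves the claim.

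It follows that $\mathbb P\{S_k=a_k\}=\theta^{a_k}=1/l_k$. On this event, for $i<k$,

$$
S_i-a_i=t_{ik}H+i(b_k-b_i). \tag{15}
$$

This number lies in $[H,2H)$ if $i$ and $k$ are adjacent, and it is negative otherwise. Moreover, $(\xi_1,\dots,\xi_k)$ has at most $(n+1)^n$ realizations, and one with sum $s$ has probability at most $\theta^s$. Hence $\mathbb P\{S_k>a_k\}\le(n+1)^n\theta^{a_k+1}$.

Given an independent set $I$, price its products at their lower bounds and all other products at their upper bounds. Let $k\in I$ and suppose that $S_k=a_k$. Product $k$ has utility zero, and by (15) all earlier products have negative utility. With probability at least $1-n^2\theta\ge1/2$, all later shocks are zero. The later products then have negative utility as well, because $a_k$ is increasing in $k$. Thus the expected revenue is at least $|I|/2$.

Conversely, consider any plan. Call a product active if it is offered at its lower bound, and let $I$ be the set of active products with no active earlier neighbor. This set is independent. Product $k$ can be sold only if $S_k\ge a_k$. When $S_k=a_k$, it can be sold only if it is active and, by (15), only if $k\in I$. Therefore the expected revenue is at most

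$$
|I|+\sum_{k}2l_k\,(n+1)^n\theta^{a_k+1}=|I|+\tfrac12\le\tfrac32\max\{|I|,1\}.
$$

In both variants, $Z^*$ is thus between one half and three halves of the size of a maximum independent set. An approximation for the pricing problem gives one for independent set with a factor at most three times as large, and the result follows. $\square$

## 8 Conclusions

We gave an approximation scheme for pricing with price bounds under nested random utility models with arbitrary depth and arbitrary independent integer shocks. It runs in quasi-polynomial time when the utility range and the price ratio are polynomially bounded, whether the assortment is fixed or chosen. With an exponentially large price ratio, the same problems are as hard to approximate as independent set. In this sense, price bounds can take the place of the distributional assumptions of the nested logit model.

Several questions remain. We do not know whether a polynomial-time scheme exists on trees of arbitrary depth, even when $\kappa$ is constant. We made no attempt to optimize the exponent in our running time, and shape restrictions such as log-concavity may allow much faster methods. Finally, our analysis uses the fact that a subtree competes with the other products through a single number. Overlapping nests do not have this property and appear to need a different idea.

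## References

Aouad, A., Farias, V., Levi, R. and Segev, D. (2018), 'The approximability of assortment optimization under ranking preferences', *Operations Research* **66**.

Arora, S. (1998), 'Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems', *Journal of the ACM* **45**.

Behrend, F. A. (1946), 'On sets of integers which contain no three terms in arithmetical progression', *Proceedings of the National Academy of Sciences* **32**.

Bowers, R., Garbea, M., Pountourakis, E. and Taggart, S. (2025), 'Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more', arXiv:2506.20030.

Cai, Y. and Daskalakis, C. (2011), 'Extreme-value theorems for optimal multidimensional pricing', arXiv:1106.0519.

Cardell, N. S. (1997), 'Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity', *Econometric Theory* **13**.

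Chawla, S., Hartline, J. and Kleinberg, R. (2007), 'Algorithmic pricing via virtual valuations', *ACM Conference on Electronic Commerce*.

Chawla, S., Malec, D. and Sivan, B. (2015), 'The power of randomness in Bayesian optimal mechanism design', *Games and Economic Behavior* **91**.

Daley, D. J. (1968), 'Stochastically monotone Markov chains', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **10**.

Davis, J. M., Topaloglu, H. and Williamson, D. P. (2017), 'Pricing problems under the nested logit model with a quality consistency constraint', *INFORMS Journal on Computing* **29**.

Galichon, A. (2020), 'On the representation of the nested logit model', arXiv:1907.08766.

Gallego, G. and Wang, R. (2014), 'Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities', *Operations Research* **62**.

Guruswami, V., Hartline, J., Karlin, A., Kempe, D., Kenyon, C. and McSherry, F. (2005), 'On profit-maximizing envy-free pricing', *ACM-SIAM Symposium on Discrete Algorithms*.

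Halman, N., Klabjan, D., Li, C.-L., Orlin, J. and Simchi-Levi, D. (2014), 'Fully polynomial time approximation schemes for stochastic dynamic programs', *SIAM Journal on Discrete Mathematics* **28**.

Harris, T. E. (1960), 'A lower bound for the critical probability in a certain percolation process', *Proceedings of the Cambridge Philosophical Society* **56**.

Li, G., Rusmevichientong, P. and Topaloglu, H. (2015), 'The $d$-level nested logit model: Assortment and price optimization problems', *Operations Research* **63**.

Li, H. and Huh, W. T. (2011), 'Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications', *Manufacturing & Service Operations Management* **13**.

Pham, H. G. and Mai, T. (2026), 'Constrained nested-logit pricing: An exact reformulation and global optimization method', arXiv:2611.09023.

Rayfield, W. Z., Rusmevichientong, P. and Topaloglu, H. (2015), 'Approximation methods for pricing problems under the nested logit model with price bounds', *INFORMS Journal on Computing* **27**.

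Sleator, D. D. and Tarjan, R. E. (1983), 'A data structure for dynamic trees', *Journal of Computer and System Sciences* **26**.

Zuckerman, D. (2007), 'Linear degree extractors and the inapproximability of max clique and chromatic number', *Theory of Computing* **3**.
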